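# Exact Convexification of Idle Descent Trajectory Optimization under Bounded Wind Shear

Claude

*Autonomous unpublished manuscript*

The idle descent from cruise to a meter fix is studied in altitude-dependent along track and cross winds, with limits on airspeed, descent rate and flight path angle. We give conditions under which a change of the airspeed variable makes this problem strictly convex, without relaxation or approximation. The main case is fuel and time cost for an aircraft with a parabolic drag polar, flying between 1 and 1.5 times its minimum drag speed. The wind may be any Lipschitz profile with shear at most $g/(4V)$ and crab angle at most $\arctan(1/3)$. The idle thrust, idle fuel flow and descent limits must satisfy explicit inequalities. The singular arc need not be flyable or even continuous. The optimal descent is then unique, the minimum principle is sufficient, and one switching curve governs the control. Under two further inequalities, every feasible arrival time is met with least fuel by a cost index, and the least fuel is strictly convex in the arrival time. A counterexample shows that the cost index method can fail in stronger shear.

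## Nomenclature

| | | |
|---|---|---|
| $d$ | = | Drag minus idle thrust, per unit mass |
| $E$ | = | Maximum lift-to-drag ratio |
| $f_{cr},\ K_{des}$ | = | Cost per unit time in cruise and in descent |
| $h,\ s$ | = | Altitude, and altitude lost since the top of descent |
| $r$ | = | Rate of descent |
| $t_A$ | = | Time of arrival at the meter fix |
| $V,\ V_m$ | = | True airspeed, minimum drag speed |
| $V_G,\ V_{cr}$ | = | Ground speed, cruise ground speed |
| $W=(W_h,W_c)$ | = | Along track and cross track wind |
| $\gamma,\ \psi$ | = | Flight path angle, crab angle |
| $\mu$ | = | Cost index |

## I. Introduction

A Continuous Descent Arrival saves fuel by keeping the engines at idle after the top of descent. In metered traffic, the Flight Management System must plan this descent through a forecast wind and meet a Required Time of Arrival (RTA). It therefore matters whether a computed descent is the global optimum, and whether the search for an RTA must succeed.

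Erzberger and Lee [2] computed fixed range profiles with an energy state model. Sorensen and Waters [3] and Burrows [4] treated a fixed arrival time by adjusting the price of time, called the cost index. This procedure works for all arrival times only if the least fuel is a convex function of the arrival time. Franco et al. [5] analyzed unpowered descents in along track wind as singular control problems. Park and Clarke [1] added cross wind and the flight envelope, and constructed trajectories from bang, singular and boundary arcs. However, they verified necessary conditions only, and their construction requires the aircraft to follow the singular arc.

Following that arc is often impossible. The singular speed depends on the wind shear, so it generally jumps at each breakpoint of a piecewise linear forecast. Miele's method [6] proves global optimality when the singular arc can be followed, but it does not select the bang arcs that bridge such jumps. Bayen and Cots [7] studied the planar synthesis at a point where the singular control saturates. Cots et al. [8] combined small time analysis with numerical continuation for the constrained climb. Borndörfer et al. [9] addressed global optimality for horizontal routing. Exact convex formulations are known for rocket landing [10] and for speed planning on a fixed path [11]. We know of none for the descent problem of [1].

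This paper constructs one, using a change of the airspeed variable that depends on the altitude.

- Theorem 1 applies to any smooth performance model and cost, in winds close to one with a single nondegenerate and strictly flyable singular arc.
- Theorem 2 is the main result. For transport aircraft satisfying the explicit conditions (A1)–(A4), it covers Lipschitz winds with shear up to $g/(4V)$. This is about 6 kt per 1000 ft at 250 m/s.
- Theorems 3 and 4 derive global optimality and the validity of the cost index method from convexity.
- Theorem 5 shows that a shear bound is needed.

Section II states the problem, and section III establishes convexity. Section IV applies it to trajectory generation. Examples follow in section V and conclusions in section VI.

## II. Optimal Control Problem Formulation

### A. Flight Dynamic Model

We use the model of [1]. The aircraft cruises at altitude $h_0$ and airspeed $V_0$ up to a free top of descent. It then descends at idle thrust and constant mass according to

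$$\dot V=-d-g\gamma-V\gamma\,\omega,\qquad \dot h=V\gamma,\qquad V_G=V\cos\psi+W_h, \tag{1}$$

where $\sin\psi=-W_c/V$ and $\omega=W_h'\cos\psi+W_c'\sin\psi$. A prime denotes the derivative of a function of one variable with respect to its own argument.

Put $s=h_0-h\in[0,s_f]$. A function of $(V,s)$ is called *regular* if it is a smooth function of $V$ and of finitely many Lipschitz functions of $s$. We assume that $W(h)$ is Lipschitz and that $d$ and $K_{des}$ are regular. Statements involving altitude derivatives are meant for almost every altitude.

### B. Constraints

The airspeed and Mach limits define the envelope $V_{lo}(s)\le V\le V_{hi}(s)$, whose edges are Lipschitz. The rate of descent $r=-V\gamma$ satisfies

$$r_1\le r\le\min(r_2,V\gamma_*),$$

where $\gamma_*$ is the magnitude of the steepest permitted path angle. On the envelope we assume $d>0$, $|W_c|<V$, $V_G>0$ and $0<r_1<\min(r_2,V\gamma_*)$.

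Let $A=g/V+\omega$. By Eq. (1), the speed profile $V(s)$ obeys $V'=A-d/r$. Descents therefore correspond to Lipschitz profiles in the envelope with $V(0)=V_0$, $V(s_f)=V_f$ and

$$a\le V'\le b:=\min(b_1,b_2),\qquad a=A-\frac d{r_1},\quad b_1=A-\frac d{r_2},\quad b_2=A-\frac d{V\gamma_*}. \tag{2}$$

These profiles are called *admissible*. We assume that one exists. As in [1], the total range $L$ is long enough for every top of descent to lie in the cruise segment.

### C. Cost Indices

The cost and the arrival time are

$$J=\frac{f_{cr}}{V_{cr}}\Big(L-\int V_G\,dt\Big)+\int K_{des}\,dt,\qquad t_A=\frac1{V_{cr}}\Big(L-\int V_G\,dt\Big)+\int dt,$$

where the integrals run over the descent. We refer to $J$ as fuel. Emissions costs have the same form.

**Problem 1.** For a cost index $\mu>-f_{cr}$, minimize $J_\mu=J+\mu t_A$ over admissible profiles.

**Problem 2.** For a given $T$, minimize $J$ over admissible profiles with $t_A=T$.

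The problem of [1] is Problem 1 with $\mu=0$.

## III. Analysis of the Optimal Trajectory

### A. Equivalent Optimal Control Problem

Define

$$K_\mu=\frac{f_{cr}+\mu}{V_{cr}},\qquad \kappa=\frac{K_{des}+\mu}{K_\mu},\qquad X=V_G-\kappa .$$

The first lemma is Miele's reduction [6].

**Lemma 1.** *There is a function $G(V,s)$ such that $J_\mu=\mathrm{const}+K_\mu\int_0^{s_f}G(V(s),s)\,ds$ for all admissible profiles, and*

$$\Gamma:=G_V=-\partial_V(XA/d)-\partial_s(X/d). \tag{3}$$

*The same holds for $t_A$, with $\kappa=V_{cr}$ and with $1/V_{cr}$ in place of $K_\mu$.*

*Proof.* We have $J_\mu=K_\mu(L-\int X\,dt)$ and $dt=(A-V')\,ds/d$. Let $\Phi=\int_{V_{lo}}^V(X/d)\,dV$. Then $(X/d)V'=d\Phi/ds-\Phi_s$, and the end values of $\Phi$ are fixed. Take $G=-XA/d-\Phi_s$. The proof for $t_A$ is identical. $\square$

The curve $\Gamma=0$ is the singular arc.

The admissible set is compact in the uniform norm, because the profiles are uniformly Lipschitz and the integrated form of Eq. (2) passes to limits. It is also closed under pointwise minima and maxima. By Lemma 1, $J$ and $t_A$ are continuous on it. Hence Problem 1 has a solution, and so does Problem 2 when $T$ is feasible.

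### B. Convexity Conditions

Let $\zeta(V,s)$ be regular with $\zeta_V>0$, and let $\varphi$ be continuous and piecewise smooth. Put $k=\varphi(\zeta)/V$ and define the new speed variable

$$y=Y(V,s)=\int_{V_{lo}(s)}^V\exp\Big(-\int_{V_{lo}(s)}^v k(v_1,s)\,dv_1\Big)\,dv. \tag{4}$$

For $f\in\{a,b_1,b_2\}$, let

$$R[f]=f_{VV}-kf_V-fk_V-k_s=f_{VV}+\frac{\varphi}{V^2}(f-Vf_V)-\frac{\varphi'}{V}(\zeta_s+f\zeta_V). \tag{5}$$

We call Problem 1 *convexifiable* if $\zeta$ and $\varphi$ can be chosen so that, almost everywhere in the envelope,

$$R[a]\ge0,\qquad R[b_1]\le0,\qquad R[b_2]\le0,\qquad V\Gamma_V+\varphi\Gamma>0. \tag{6}$$

**Lemma 2.** *Under Eq. (6), the admissible profiles $y(s)$ form a convex set, and $J_\mu$ is strictly convex on it.*

*Proof.* Both $Y$ and $\ln Y_V$ are $C^1$ functions of $V$ and of finitely many Lipschitz functions of $s$. The chain rule therefore applies, and a slope bound $f$ for $V$ becomes the slope bound $\tilde f=Y_Vf+Y_s$ for $y$. Write $\tilde G(y,s)=G(V,s)$. Since $Y_{VV}=-kY_V$,

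$$\tilde f_y=f_V-kf+\partial_s\ln Y_V,\qquad \tilde G_y=\Gamma/Y_V. \tag{7}$$

These functions are continuous and piecewise smooth in $V$. Their $V$-derivatives are $R[f]$ and $(\Gamma_V+k\Gamma)/Y_V$. Thus $\tilde a$ is convex in $y$, both $\tilde b_j$ are concave, and $\tilde G$ is strictly convex. The constraints $\tilde a\le y'\le\tilde b_j$ are therefore convex. The envelope and the end conditions are linear constraints on $y$. $\square$

The next lemma reduces the verification of Eq. (6) to a band around the singular arc.

**Lemma 3.** *Let $\varphi_0$ be smooth on $[\zeta_1,\zeta_2]$ and extended continuously by constants. Let $t$ be the distance from $\zeta$ to this interval. Suppose that for some $\delta>0$ the following hold in the envelope.*

1. *$\zeta_s+a\zeta_V\le-\delta$, and $\zeta_s+b_j\zeta_V\ge\delta$ for $j=1,2$.*
2. *$\Gamma\le-\delta t$ where $\zeta<\zeta_1$, and $\Gamma\ge\delta t$ where $\zeta>\zeta_2$.*
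3. *$V\Gamma_V+\varphi_0\Gamma\ge\delta$ where $t\le\delta$.*
4. *With $\varphi=\varphi_0$, we have $R[a]\ge0\ge R[b_j]$ where $\zeta_1<\zeta<\zeta_2$.*

*Put $\varphi=\varphi_0\pm(\exp(\Lambda t)-1)$, with the plus sign above the band and the minus sign below it. Then Eq. (6) holds for all large $\Lambda$. Its last inequality holds with a uniform margin, and so do the others outside the band.*

*Proof.* Outside the band, $\varphi'=\Lambda\exp(\Lambda t)$. The terms of Eq. (5) that do not contain $\varphi'$ are bounded by $\exp(\Lambda t)$ times a constant independent of $\Lambda$. By condition 1, the $\varphi'$ term dominates for large $\Lambda$ and has the required sign.

By condition 2, replacing $\varphi_0$ by $\varphi$ increases $V\Gamma_V+\varphi\Gamma$ by at least $\Lambda\delta t^2$. This preserves condition 3 for $t\le\delta$. For $t>\delta$ and large $\Lambda$, it dominates the bounded quantity $V\Gamma_V+\varphi_0\Gamma$. $\square$

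A first application needs no particular drag law and includes emissions costs.

**Theorem 1.** *Suppose that the data are smooth and satisfy the assumptions of section II on a rectangle containing the envelope. Suppose that $\Gamma$ vanishes there exactly on one interior curve $V_\sigma(s)$, $0\le s\le s_f$, and that $\Gamma_V>0$ and $a<V_\sigma'<b$ along this curve. Then Problem 1 is convexifiable. It remains so for every Lipschitz wind for which $W$ and $W'$ are uniformly close enough to the given ones.*

*Proof.* By a partition of unity, choose a smooth bounded field $f_*$ on $\mathbb R\times[0,s_f]$ that has $V_\sigma$ as an integral curve and satisfies $a<f_*<b$ on the rectangle. Let $\zeta(V,s)$ be the initial value of the integral curve through $(V,s)$, minus $V_\sigma(0)$. Then $\zeta_V>0$ and $\zeta_s+f\zeta_V=\zeta_V(f-f_*)$. Moreover, $\Gamma/\zeta$ extends to a positive continuous function.

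Lemma 3 applies with $\zeta_1=\zeta_2=0$ and $\varphi_0=0$, and gives Eq. (6) with uniform margins. With $\zeta$ and $\varphi$ now fixed, the expressions in Eq. (6) depend continuously on $W$ and $W'$. They do not involve $W''$. $\square$

### C. Transport Aircraft

Let $\rho(h)$ be the air density, assumed smooth, so that $V_m\propto\rho^{-1/2}$. Define

$$u=\frac V{V_m},\quad C=\frac{u^2+u^{-2}}2,\quad \beta=-\frac{\rho'}\rho,\quad B=\frac{\beta V^2}{2g},\quad \sigma=\frac{V\omega}g,\quad x=\frac XV .$$

We take $K_{des}$ to depend on altitude only, and put $n=V\kappa'(h)/g$. Our choice of $\zeta$ is

$$\zeta=\frac{V+V_G-\kappa}{V_m}=u(1+x). \tag{8}$$

Without cross wind, $\zeta=2$ means $V=V_m+(\kappa-W_h)/2$. This is the glider pilots' rule of adding half the headwind to the best glide speed, with $\kappa$ acting as an extra headwind.

Direct differentiation gives

$$X_V=\sec\psi,\qquad X_h=\omega\sec\psi-\kappa'. \tag{9}$$

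Hence, along a descent with rate $r$,

$$\frac{d\zeta}{ds}=\frac{g\Delta}{VV_m},\qquad \Delta=(1+\sec\psi)(1-p)+\sigma+n+B(1+x),\qquad p=\frac{Vd}{gr}. \tag{10}$$

The following conditions are imposed throughout the envelope.

- **(A1) Aircraft.** $d=(g/E)(C-\tau(h))$, with $0\le\tau\le1/10$ and $-\beta/10\le\tau'\le0$. Also $1\le u\le3/2$ and $0\le B\le1/2$.
- **(A2) Wind.** $V|W'|\le g/4$ and $|\tan\psi|\le1/3$.
- **(A3) Idle fuel flow.** $-1/4\le n\le0$.
- **(A4) Descent limits.** $\Delta\le-1/6$ for $r=r_1$, and $\Delta\ge1/6$ for $r=r_2$ and for $r=V\gamma_*$. In addition,
$$\frac{V_m(1-\tau)}{E\,(1+\beta V_m^2/(2g))}\ge\frac52\,r_1. \tag{11}$$

Condition (A1) describes a parabolic polar, with $\tau$ the ratio of idle thrust to minimum drag. The first part of (A4) says that the aircraft can both decrease and increase $\zeta$. The left side of Eq. (11) is the sink rate at minimum drag speed in still air. No condition involves $W''$.

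**Theorem 2.** *Under (A1)–(A4), Problem 1 is convexifiable. One may use the function $\zeta$ of Eq. (8) and the extension in Lemma 3 of $\varphi_0(\zeta)=4(\zeta-7/3)$ from the band $3/2\le\zeta\le7/3$.*

*Proof.* Condition 1 of Lemma 3 follows from (A4). After some preliminary bounds, we verify the other three in order.

**Step 1: Bounds.** Write $\mathcal D=V\partial_V$, and put

$$q=1-\frac1u,\qquad e=\frac{\mathcal Dd}{d},\qquad \varepsilon=-\frac{V^2\omega_V}g,\qquad \chi=\frac{V^2\tau'}{g(C-\tau)} .$$

Let $\omega_\perp=-W_h'\sin\psi+W_c'\cos\psi$. Since $\mathcal D\psi=-\tan\psi$,

$$\varepsilon=\frac Vg\,\omega_\perp\tan\psi,\quad \mathcal D\sigma=\sigma-\varepsilon,\quad \mathcal D\varepsilon=\frac Vg(\omega-\omega_\perp\tan\psi)\tan^2\psi,\quad \frac{V^3\omega_{VV}}g=2\varepsilon-\mathcal D\varepsilon .$$

We have $\omega^2+\omega_\perp^2=|W'|^2$. Thus (A2) and the Cauchy–Schwarz inequality give

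$$|\sigma|\le\tfrac14,\quad|\varepsilon|\le\tfrac1{12},\quad|\sigma+\varepsilon|\le0.27,\quad|\mathcal D\varepsilon|\le0.03,\quad|2\varepsilon-\mathcal D\varepsilon|\le0.18,\quad\sec\psi\le1.055. \tag{12}$$

From (A1) and $\mathcal D^2C=4C$,

$$\mathcal De=\frac{4C}{C-\tau}-e^2\ge4-e^2,\qquad \mathcal D\chi=(2-e)\chi,\qquad -\tfrac29B\le\chi\le0. \tag{13}$$

We also claim that

$$4q\le e\le\tfrac{14}3\,q\le\tfrac{14}9. \tag{14}$$

Indeed,

$$e=q\cdot\frac{C}{C-\tau}\cdot\frac{2u(u+1)(u^2+1)}{u^4+1},$$

and the middle factor lies in $[1,10/9]$. The last factor is at least 4 because $(u-1)(2+u-u^3)\ge0$. With $v=u-1$, it is at most $4.2$ exactly when

$$0.2-1.6v+2.6v^2+3.4v^3+1.1v^4\ge0 .$$

Since $v^3\ge0.4v^2-0.04v$, this polynomial is at least $0.2-1.736v+3.96v^2$, which has negative discriminant. This proves Eq. (14).

**Step 2: The sign of $\Gamma$.** By (A1), $-V^2d_h/(gd)=eB+\chi$. Inserting this and Eq. (9) into Eq. (3) gives

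$$\Gamma=\frac g{Vd}\,N,\qquad N=xS-\sec\psi-n,\qquad S=1+e(1+\sigma+B)+\varepsilon+\chi. \tag{15}$$

For $0\le q\le1/3$ we have $B(4q-2/9)\ge q/3-1/9$. Step 1 therefore yields

$$\tfrac{29}{36}+\tfrac{10}3q\le S\le1.09+8.2q. \tag{16}$$

If $\zeta\ge7/3$, then $x\ge(4-7q)/3$. The product of the lower bounds for $x$ and $S$ is concave in $q$ and exceeds $1.06$ at $q=0$ and at $q=1/3$. Hence $N\ge0.005$.

If $\zeta\le3/2$, then $xS\le(1-3q)(1.09+8.2q)/2\le0.67$. Hence $N\le-0.08$. Since $\zeta$ is bounded, condition 2 follows.

**Step 3: The cost.** In the band, put $w=7/3-\zeta\in[0,5/6]$, so that $\varphi_0=-4w$. Put also $\Theta=2+e+4w$. By Eqs. (8) and (14),

$$0\le x\le\tfrac43-\tfrac12e-\tfrac23w. \tag{17}$$

Let $F=(Vd/g)(V\Gamma_V+\varphi_0\Gamma)=\mathcal DN+N-\Theta N$. Using $\mathcal Dx=\sec\psi-x$ and $\mathcal Dn=n$, we obtain

$$F=\sec\psi\,(S-1+\tan^2\psi)-2n+x\,\mathcal DS-\Theta(xS-\sec\psi-n). \tag{18}$$

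The first term is at least $S-1$ because $S>0$. With (A3) and $\mathcal DB=2B$, it follows that

$$F\ge(1-\Theta x)S+xS_1+\tfrac34\Theta-\tfrac12, \tag{19}$$

where

$$S_1=(4-e^2)(1+\sigma+B)+e(\sigma+2B-\varepsilon)-0.03+(2-e)\chi\le\mathcal DS .$$

Step 1 gives $S_1\ge\frac34(4-e^2)-\frac e3-0.03-\frac29>0$. So $F\ge1$ if $\Theta x\le1$.

Suppose now that $\Theta x>1$. The right side of Eq. (19) is affine in $(\sigma,B,\varepsilon,\chi)$. The coefficient of $\sigma$ is

$$P=e+x(4-e-2e^2-4we).$$

Eliminating $w$ by Eq. (17), and using $1+6x^2\ge2\sqrt6\,x$, we get

$$P\ge e(1+6x^2)+x(4-9e+e^2)\ge x(4-4.11e+e^2)\ge0\qquad\text{for } e\le\tfrac{14}9 .$$

The coefficient of $B$ is $P+xe\ge0$. That of $\varepsilon$ is $1-\Theta x-xe<0$, and that of $\chi$ is at most 1. We may therefore set $\sigma=-1/4$, $B=0$, $\varepsilon=1/12$ and $\chi=0$, and subtract $1/9$. This gives

$$F\ge1.97+1.5e+3w-x\big[1.5e^2+2.92e-0.8+(4.34+3e)w\big].$$

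If the bracket is nonpositive, then $F\ge1.97$. Otherwise the upper bound in Eq. (17) gives

$$F\ge F_0-F_1w+2.89w^2,\qquad F_0=3.03-2.8e-0.54e^2+0.75e^3,\qquad F_1=3.32-2.5e^2 .$$

If $F_1\le0$, then $e(e-4/3)^2\ge0$ implies

$$F\ge F_0\ge3.03-4.134e+1.46e^2>0.1 .$$

If $F_1>0$, then $F\ge F_0-F_1^2/11.56\ge F_0-0.29F_1$. Since $e^3\ge3e-2$,

$$F\ge0.56-0.55e+0.18e^2>0.1 .$$

Thus $F>0.1$ in the band.

These estimates use $x$ only through Eq. (17). At a point just outside the band, they apply to Eq. (18) after $x$ is shifted by $t/u$ to its value at the nearest edge. Eq. (18) is affine in $x$ with bounded slope, so $F>0.05$ for small $t$. This proves condition 3.

**Step 4: The slope bounds.** Let $j=1$ for $a$ and $b_1$, and $j=2$ for $b_2$. Each bound has the form $f=(g/V)(1+\sigma-p)$, with the corresponding $p$. By Eqs. (5) and (10), in the band,

$$\hat R:=\frac{V^3R[f]}g=2+2\varepsilon-\mathcal D\varepsilon-c_jp-4w\big(2+\sigma+\varepsilon+(e-j)p\big)-4u\Delta, \tag{20}$$

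where

$$c_1=\frac{4C}{C-\tau}-e=\frac{u^2+3u^{-2}}{C-\tau},\qquad c_2=2-3e+\frac{4C}{C-\tau}=\frac{6u^{-2}-2\tau}{C-\tau}.$$

Eq. (20) is affine in $w$. It suffices to check $w=0$ and $w=5/6$ with the other quantities held fixed.

*The lower bound $a$.* Eq. (11) gives $p\ge\frac52(u+B/u)$. Also $c_1\le40/9-e$ and $uB(1+x)\le7B/3$. Hence

$$\hat R\ge p\big[8u-\tfrac{40}9+e+4w(1-e)\big]+1.82-9u-9.08w-\tfrac{28}3B .$$

At $w=0$ the bracket is at least $32u/9$, so

$$\hat R\ge\tfrac{80}9u^2-9u+1.82-\tfrac49B>0 .$$

At $w=5/6$, Eq. (14) shows that the bracket is at least $8u+98/(9u)-12\ge20/3$. So

$$\hat R\ge\tfrac{23}3u-5.75+\big(\tfrac{100}9-\tfrac{28}3\big)B>0 .$$

*The upper bounds $b_j$.* We have $c_j\ge4/u^2$. For $j=1$ this follows from $u^4-2u^2+3\ge2u^{-2}$. For $j=2$ it follows from $6-4C\ge0.6\ge2\tau(u^2-2)$.

Next, $2p+\Delta\ge3/2$. This follows from Eq. (10) if $p\le1$, and from $\Delta>0$ if $p>1$. Together with $\Delta\ge1/6$, these bounds give

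$$c_jp+4u\Delta\ge\frac3{u^2}+\Big(4u-\frac2{u^2}\Big)\Delta\ge\frac8{3u^2}+\frac{2u}3\ge\frac{59}{27}>2.18 .$$

Hence $\hat R<0$ at $w=0$.

Finally, $\Delta>0$ and $B(1+x)\le7/6$ imply $p<2$. Since $c_1\ge4-e$ and $c_2\ge6-3e$, at $w=5/6$ we have

$$\hat R\le2.18-\tfrac{10}3(1.73)+p\big[\tfrac{10}3(j-e)-c_j\big]\le-3.58+\tfrac23p<0 .$$

This proves condition 4, and Lemma 3 applies. $\square$

## IV. Optimal Trajectory Generation

### A. Optimality Check and Switching Structure

Call an admissible profile an *extremal* if there are a function $\Psi$ of bounded variation and a finite signed measure $\nu$ such that

$$d\Psi=-(\Gamma+\Psi f_V)\,ds-d\nu, \tag{21}$$

and the following sign conditions hold.

- Where $\Psi>0$, we have $f=a=V'$ almost everywhere.
- Where $\Psi<0$, $f$ is one of $b_1,b_2$, and $f=V'$ almost everywhere.
- The positive part of $\nu$ is carried by $\{V=V_{hi}\}$, and its negative part by $\{V=V_{lo}\}$.

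This is the normal minimum principle with $s$ as the independent variable. In the notation of [1], take $\Psi=X/d+\lambda_V/K_\mu$. Then $H=0$ gives $\gamma H_\gamma=K_\mu\Psi d$, and the adjoint equation for $\lambda_V$ becomes Eq. (21).

**Theorem 3.** *Suppose that Problem 1 is convexifiable.*

*(a) It has exactly one local minimizer $V_\mu$ in the uniform norm, and this is the global minimizer.*

*(b) Every extremal equals $V_\mu$.*

*(c) For each $s_0<s_f$, the integral $\int_{s_0}^{s_f}G\,ds$ has a unique minimizer among admissible tails with free initial speed. Let $V^\sharp(s_0)$ be its initial speed. If $V_\mu(s_0)>V^\sharp(s_0)$, the optimal descent is as shallow as permitted on an interval starting at $s_0$. If $V_\mu(s_0)<V^\sharp(s_0)$, it is as steep as permitted on such an interval.*

*Proof.* Part (a) and the first statement of (c) follow from compactness and Lemma 2.

For (b) we use Mangasarian's argument [12] in the variable $y$. Put $\tilde\Psi=\Psi/Y_V$. By Eqs. (7) and (21),

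$$d\tilde\Psi=-(\tilde G_y+\tilde\Psi\tilde f_y)\,ds-d\nu/Y_V .$$

Let $y+z$ be another admissible profile, so that $z$ vanishes at both ends. Convexity and integration by parts give

$$\int\big(\tilde G(y+z)-\tilde G(y)\big)ds\ \ge\ \int\tilde G_y z\,ds=\int\tilde\Psi\,(z'-\tilde f_yz)\,ds-\int\frac z{Y_V}\,d\nu .$$

Where $\tilde\Psi>0$, convexity of $\tilde a$ gives $z'\ge\tilde a_yz$. Where $\tilde\Psi<0$, concavity gives $z'\le\tilde f_yz$. Also $z\,d\nu\le0$. The right side is therefore nonnegative.

For (c), suppose that $V_\mu(s_0)>V^\sharp(s_0)$. Extend $a$ outside the envelope so that it is Lipschitz in $V$, and let $Q$ solve $Q'=a(Q,s)$ with $Q(s_0)=V_\mu(s_0)$. By Gronwall's inequality, $V_\mu\ge Q$, and strict inequality persists once it occurs. If the claim fails, then $V_\mu>Q$ on $(s_0,s_f]$.

In the variable $y$, form the convex combination of the tail of $V_\mu$ and the free optimal tail, with weight $\theta$ on the latter. The resulting profile $U_\theta$ lowers the integral by at least $c\theta$ for some $c>0$. The tail $\max(U_\theta,Q)$ is admissible and starts at $V_\mu(s_0)$. It differs from $U_\theta$ by $O(\theta)$, on a set that shrinks to $\{s_0\}$ as $\theta\to0$. It thus lowers the integral by at least $c\theta-o(\theta)$, which contradicts optimality. The other case is symmetric. $\square$

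By part (b), in a convexifiable problem, any admissible output of the algorithm of [1] that satisfies the necessary conditions given there is the global optimum. By part (c), the curve $V^\sharp$ takes over the role of the singular arc when that arc cannot be flown.

### B. Required Time of Arrival

**Theorem 4.** *(a) Suppose that Problem 1 is convexifiable for every $\mu\in[\mu_1,\mu_2]$. Then $T(\mu)=t_A(V_\mu)$ is continuous and nonincreasing. For each $T\in[T(\mu_2),T(\mu_1)]$, Problem 2 has a unique solution, and this solution is $V_\mu$ for some $\mu\in[\mu_1,\mu_2]$. The least fuel $J^*(T)$ is strictly convex on this interval.*

*(b) Suppose that (A1)–(A4) hold for every $\mu\ge\mu_1$. Suppose also that, on the envelope, $V_G\le V_{cr}+V/4$, and $\Gamma>0$ when $\mu=\mu_1$. Then for large $\mu_2$ the interval in (a) contains every feasible arrival time.*

*Proof.* (a) If $\mu_i\to\mu$, every limit point of $V_{\mu_i}$ minimizes $J_\mu$. Compactness and uniqueness give $V_{\mu_i}\to V_\mu$, so $T(\mu)$ is continuous. Adding the optimality inequalities for two indices shows that it is nonincreasing.

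Given $T$, choose $\mu$ with $T(\mu)=T$. As in Everett's multiplier argument [13], every admissible $V\ne V_\mu$ satisfies

$$J(V)>J(V_\mu)-\mu\,(t_A(V)-T).$$

Hence $V_\mu$ is the unique solution of Problem 2, and $J^*$ has a strictly supporting line at $T$. Since $T$ is arbitrary, $J^*$ is strictly convex.

(b) For $\kappa=V_{cr}$ we have $x\le1/4$ and $n=0$. Eq. (16) gives $0<S<3.9$, so $N\le-0.025$. By Lemma 1, a pointwise faster profile therefore arrives no later. As $\mu\to\infty$, we have $\kappa\to V_{cr}$ and $n\to0$ uniformly. Thus $\Gamma<0$ on the envelope for large $\mu_2$.

Let $V$ be admissible. Then $V\le V_{\mu_2}$, since otherwise $\max(V,V_{\mu_2})$ would improve on $V_{\mu_2}$. In the same way, $V\ge V_{\mu_1}$. Hence $T(\mu_2)\le t_A(V)\le T(\mu_1)$. $\square$

Under the assumptions of part (b), the following procedure converges to the global optimum for any feasible RTA.

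STEP 1. Take the midpoint $\mu$ of the current index interval, which is initially $[\mu_1,\mu_2]$.

STEP 2. Solve the convex problem of Lemma 2 and recover $V_\mu$ from Eq. (4).

STEP 3. Keep the upper half of the interval if $V_\mu$ arrives late, and the lower half otherwise. Return to STEP 1.

The same theorem applies to metering. Consider several such aircraft in a fixed order, with minimum time separations at the fix. Minimizing their total fuel is then a strictly convex program in the arrival times. Its solution is flown by assigning one cost index to each aircraft.

## V. Examples

### A. Verification for a Transport Aircraft

We use the altitudes and descent limits of [1]: a standard atmosphere from 35,000 to 13,000 ft, $r_1=2.54$ m/s, $r_2=25$ m/s and $\gamma_*=6^\circ$. Let $E=17$, and let the minimum drag equivalent airspeed be 220 kt. Take $V_0=235$ m/s, a constant $K_{des}<f_{cr}$, and any $\tau$ allowed by (A1). The envelope is $V_m\le V\le1.5V_m$, with Mach number at most $0.82$. In SI units,

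$$138\le V_m\le204,\qquad V\le254,\qquad 1.05\times10^{-4}\le\beta\le1.27\times10^{-4},\qquad B\le0.39 .$$

Consider any Lipschitz wind that keeps the ground speed positive and satisfies

$$|W'|\le0.0096,\qquad |W_c|\le43,\qquad -60\le W_h(h)-W_h(h_0)\le40 .$$

Then (A1)–(A3) hold. The left side of Eq. (11) is at least $6.4$, which exceeds $2.5r_1$. Moreover,

$$V-302\le V_G-V_{cr}\le V-191\le V/4 .$$

Choose $\mu_1$ so that $\kappa=V_{cr}-370$. Then $\zeta\ge(2V+68)/V_m\ge7/3$, so $\Gamma>0$ by Step 2 of the proof of Theorem 2. For $\mu\ge\mu_1$ we have $V_{cr}-370\le\kappa<V_{cr}$, and hence $2-302/V\le1+x\le3.3$. Table 1 verifies the rest of (A4).

**Table 1. Bounds for condition (A4)**

| Descent | $p$ | $B(1+x)$ | $\Delta$ |
|---|---|---|---|
| Steepest, $V\le200$ | $\le0.73$ | $\ge-0.08$ | $\ge0.21$ |
| Steepest, $V\ge200$ | $\le0.81$ | $\ge0.10$ | $\ge0.23$ |
| Shallowest | $\ge2.5$ | $\le1.29$ | $\le-1.46$ |

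Theorems 2–4 thus hold for this whole class of winds, for every reachable final speed and every feasible arrival time.

### B. Strong Wind Shear

**Theorem 5.** *Take (A1) with $\tau=0$, no cross wind, a constant $K_{des}\in[0,f_{cr})$, and any descent limits. Let $V_0$ be interior to the envelope. There is a smooth wind with $V_0W_h'(h_0)=-g(1+B)$ that has the following property. For every small enough $s_f$ and a suitable $V_f$, there is an interval of feasible arrival times, none of which is attained by a minimizer of $J+\mu t_A$ for any real $\mu$.*

*Proof.* Set $W_h(h_0)=V_0K_{des}/(f_{cr}-K_{des})$. For $\mu=0$ this gives $\kappa=W_h(h_0)$. At the initial point we then have $x=1$, $1+\sigma+B=0$ and $S=1$. Hence $\Gamma=0$ and $\mathcal DN=e(B-1)<0$, so $\Gamma_V<0$.

Let $f_*=(a+b)/2$ and $f_0=(b-a)/2$ at this point. The derivative $\Gamma_s$ is affine in $W_h''(h_0)$, with a nonzero coefficient because $e>0$. Choose $W_h''(h_0)$ so that $\Gamma_s+f_*\Gamma_V=0$. For the arrival time, where $\kappa=V_{cr}$, we have $N=-1$ at the same point.

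Write $\ell=s_f$, take $V_f=V_0+f_*\ell$, and put

$$V(s)=V_0+f_*s+\ell f_0\,z(s/\ell).$$

For small $\ell$ the envelope is inactive. Admissibility means that $z(0)=z(1)=0$ and that $z'$ lies between bounds of the form $\pm1+O(\ell)$. By Lemma 1 and Taylor expansion, uniformly over admissible $z$,

$$J=J^0-\alpha_1\ell^3\int_0^1z^2+O(\ell^4),\qquad t_A=t^0-\alpha_2\ell^2\int_0^1z+O(\ell^3).$$

Here $\alpha_1,\alpha_2>0$ are constants, and $J^0,t^0$ do not depend on $z$.

Among 1-Lipschitz functions that vanish at both ends, $\int z^2$ is maximized only by $\pm z_0$, where $z_0(v)=\min(v,1-v)$ and $\int z_0=1/4$. By compactness there is $\theta\in(1/2,1)$ such that $\theta^2\int z_0^2$ exceeds the maximum of $\int z^2$ subject to $|\int z|\le1/8$.

For small $\ell$, all profiles $\theta_1z_0$ with $|\theta_1|\le\theta$ are admissible. Their arrival times cover the interval $|t_A-t^0|\le\alpha_2\ell^2/10$. Any descent arriving in this interval has $|\int z|\le1/8$, so it burns more fuel than both $\theta z_0$ and $-\theta z_0$. One of these two arrives earlier and the other later. For every $\mu$, at least one of them has a smaller value of $J+\mu t_A$. $\square$

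At the initial point of this example, $\Delta=1-2p+Bx$ and $N=x-1$. With a narrow envelope and wide descent limits, all assumptions of Theorem 4(b) can therefore be met except the shear bound. So the bound $g/4$ in (A2) cannot be replaced by one exceeding $g(1+B)$, where $B\le1/2$.

## VI. Conclusion

Under conditions (A1)–(A4), a change of the airspeed variable makes the idle descent problem strictly convex. This holds with cross wind, envelope constraints and discontinuous shear. The optimum is unique, every extremal is globally optimal, and a single curve governs the switching. Under the additional assumptions of Theorem 4(b), a search over the cost index solves the fixed arrival time problem for every feasible time. In stronger shear that search can fail.

The explicit constants were proved for a parabolic polar and for an idle cost rate that depends on altitude only. Compressible drag and speed-dependent emissions costs are covered only by the criterion in Eq. (6) and by Theorem 1. Idle thrust, constant mass and a fixed cruise speed were assumed throughout. The best shear constant remains open.
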